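# Sharp Limits and Optimal Scoring Rules for Conditional Performative Forecasts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A performative forecast changes the distribution on which it is scored. Boeken, Zoeter and Mooij (2025) showed that classical scoring rules then fail to elicit correct conditional forecasts, and proposed scoring a batch of observations with an unbiased estimate of a divergence. We strengthen their impossibility theorem to a sharp bound for arbitrary scoring rules and every batch size. With $K\ge2$ actions, $n$ observations and payments in $[0,1]$, the largest expected loss that a proper rule can impose on all forecasts with Brier divergence at least $\varepsilon\le 1/32$ is, up to universal constants,

$$\min\Big\{1,\ \frac{n(n-1)\,\varepsilon^2}{K\sqrt{\min(n,K)}}\Big\}.$$

The same rate holds for bounded kernel scores. One explicit, exactly proper rule attains it for all $\varepsilon$ at once, and for $K\ge3$ improper rules cannot do better. For $n=1$ we determine all proper rules, and none is strict. Finally, no fixed sample size permits unbiased estimation of the performative divergence. A stopping rule achieves it for kernel scores with at most $K+1$ observations on average, which is exactly optimal for the Brier score at the same range of payments.

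## 1 Introduction

A forecaster who advises a decision maker also influences which of her forecasts will be checked. A pessimistic prognosis for a treatment means that few patients receive it, and a warning about a road means that few drivers take it. If the forecaster is paid for accuracy, she may profit from steering people towards the options whose outcomes are easy to predict.

Boeken et al. (2025) formalise this problem with causal models. They prove that classical scoring rules are improper even when the forecast affects the outcome only through an observed action. As a remedy, they let the principal estimate the divergence of the forecast from several observations. This leaves open whether a better designed rule could work with one observation. It also leaves open how strong an incentive $n$ observations can provide, which matters whenever the principal has a budget and the forecaster has costs or interests of her own.

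This paper answers both questions. One observation never suffices, two always do, and we determine the optimal incentive at every sample size up to constant factors. The main difficulty is that properness is an exact constraint: a correct forecast must earn precisely the same expected score under every distribution of the actions. We show that this constraint costs only a constant factor.

### 1.1 Related work and detailed contributions

Scoring forecasts that guide decisions goes back to Othman and Sandholm (2010), Chen et al. (2014) and Oesterheld and Conitzer (2020), where the principal knows the decision rule. Oesterheld et al. (2023) bound the inaccuracy of marginal performative forecasts under classical scores. Hudson (2025) and Hudson et al. (2026) obtain positive results with several competing forecasters. We keep the setting of Boeken et al. (2025): one forecaster, and a reaction to the forecast that is unknown to the principal. Their Theorem 2 treats rules induced by a classical score with non-constant entropy. In Section 2 we remove both restrictions and characterise the proper rules (Theorem 1).

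Section 3 contains our main result (Theorem 2). Casalaina-Martin et al. (2017) showed that additional observations enlarge what can be elicited. In non-performative settings, Li et al. (2022) optimise incentives under bounded payments, and Saig et al. (2024) relate bounded contracts to hypothesis tests. The closest technical work concerns testing whether two distributions on $K$ points are equal or at squared Hellinger distance at least $\varepsilon$. This takes order $\min\{K^{2/3}\varepsilon^{-4/3},K^{3/4}\varepsilon^{-1}\}$ samples (Diakonikolas and Kane, 2016; Daskalakis et al., 2018), which is the point at which our bound becomes constant. Our hard instances adapt the mixtures of heavy and light elements used in that literature. The guarantees of those tests do not give properness, which requires a rejection probability that is constant on the null hypothesis and at least as large on every alternative. We construct a rule with these exact properties, show that it is optimal at all sample sizes and in any outcome dimension, and extend the converse to improper rules.

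In Section 4 we return to the estimators in Corollary 1 and Lemma 1 of Boeken et al. (2025). We show that a fixed sample admits no unbiased estimator of the performative divergence, nor of the inverse probability weighted score, a question they left open (Theorem 3). The argument uses the polynomial form of expectations, as does that of Frongillo et al. (2022), who also use random sample sizes to get around this obstruction. We then give a sequential estimator with a matching lower bound (Theorem 4).

## 2 Impossibility of eliciting correct forecasts from one observation

Let $\mathcal A$ be a finite set of $K\ge2$ actions and $\mathcal Y$ a measurable space of outcomes. Let $\mathcal P$ be a convex set of distributions on $\mathcal Y$. We fix two distinct elements $Q_0,Q_1\in\mathcal P$ and write $\bar Q:=(Q_0+Q_1)/2$. A *conditional forecast* is a tuple $F=(F_a)_{a\in\mathcal A}\in\mathcal P^{\mathcal A}$. A causal model $M$ enters only through

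$$\pi^F_a:=P_M(A=a\mid \mathrm{do}(F)),\qquad P^F_a:=P_M(Y\mid A=a,\mathrm{do}(F))\in\mathcal P .$$

The forecast is *correct* if $F=P^F$, and *observationally correct* if $F_a=P_a^F$ whenever $\pi^F_a>0$.

The model is *forecast-invariant* if $P^F=P$ does not depend on $F$. Any $P\in\mathcal P^{\mathcal A}$ and any mechanism $F\mapsto\pi^F$ define such a model, with graph $F\to A\to Y$. We write $\mathcal M_{\rm fi}$ for the class of these models. The subclasses $\mathcal M_+$ and $\mathcal M_{\rm det}$ consist of those in which every $\pi^F$ has full support, or is a point mass, respectively.

**Definition 1.** A *scoring rule of size $n$* is a map $S:\mathcal P^{\mathcal A}\times(\mathcal A\times\mathcal Y)^n\to\mathbb R$. Let $\bar S(F;\pi,P)$ be its expectation, assumed to exist and be finite, under $n$ independent draws with $A\sim\pi$ and $Y\sim P_A$. Put $\bar S_{\rm pc}(F,M):=\bar S(F;\pi^F,P^F)$. Relative to a class of models, $S$ is

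- *(observationally) proper* if, for each $M$ in the class, some (observationally) correct forecast maximises $\bar S_{\rm pc}(\cdot,M)$;
- *observationally strictly proper* if, for each $M$ in the class, a maximiser exists and all maximisers are observationally correct.

For $n=1$ these are the notions of Boeken et al. (2025). Randomised rules are covered by averaging over their randomness. Our first observation is that a proper rule must pay the same amount, on average, for every correct forecast. The proofs are collected in Appendix A.

**Lemma 1.** *A rule $S$ of any size is observationally proper relative to $\mathcal M_+$ if and only if there is a constant $s_0$ such that*

$$\bar S(F;\pi,P)\le s_0=\bar S(P;\pi,P)\qquad\text{for all }F,\ P\text{ and }\pi. \tag{1}$$

*In that case $S$ is proper relative to $\mathcal M_{\rm fi}$.*

With one observation the expected score is affine in $P$, which leaves very little room to satisfy (1).

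**Theorem 1.** *Let $\mathcal M'$ be $\mathcal M_+$ or $\mathcal M_{\rm det}$. A rule $S$ of size one is observationally proper relative to $\mathcal M'$ if and only if there is a constant $s_0$ such that*

$$\int S(F,a,y)\,Q(\mathrm dy)\le s_0\quad\text{for all }F,\ a\text{ and }Q\in\mathcal P,\quad\text{with equality if }Q=F_a. \tag{2}$$

*No rule of size one is observationally strictly proper relative to $\mathcal M'$.*

If $S(F,a,y)=S'(F_a,y)$ for a classical score $S'$, then (2) forces the entropy of $S'$ to be constant. For convex $\mathcal P$ this recovers Theorem 2 of Boeken et al. (2025). Theorem 1 also covers rules that treat actions differently or use the forecasts for actions that were not taken.

**Example 1.** Let $\mathcal Y$ be finite and let $\mathcal P$ contain all distributions. Then (2) says that $S\le s_0$, with equality whenever $F_a(y)>0$. A proper rule therefore pays a flat fee, minus a possible fine when an outcome occurs that was declared impossible.

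## 3 Optimal incentives for correct forecasts from $n$ observations

We measure the error of a forecast with a bounded kernel score (Gneiting and Raftery, 2007). Let $\phi$ be a measurable map from $\mathcal Y$ to a separable real Hilbert space with $\|\phi(y)-\phi(y')\|\le1$ for all $y,y'$. Suppose that $\mu(Q):=\int\phi\,\mathrm dQ$ is injective on $\mathcal P$. The divergence, and the *performative divergence* of Boeken et al. (2025), are

$$D(Q,Q'):=\|\mu(Q)-\mu(Q')\|^2,\qquad D_{\rm pc}(F,M):=\sum_a\pi^F_a\,D(F_a,P^F_a).$$

Taking $\phi(y)=y$ on $\{0,1\}$ gives the Brier divergence. The divergence of the energy score on a subset of $\mathbb R^d$ of diameter at most one also has this form. We put $\kappa:=D(\bar Q,Q_0)=D(\bar Q,Q_1)>0$. For the Brier score on all binary distributions we can take $\kappa=1/4$.

Given $F$ and $P$, write $d_a:=D(F_a,P_a)\in[0,1]$. The *residuals* $V_i:=\phi(Y_i)-\mu(F_{A_i})$ have norm at most one. Given $A_i=a$, the mean of $V_i$ has squared norm $d_a$.

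**Example 2.** The rule $-\mathbb 1\{A_1=A_2\}\langle V_1,V_2\rangle$ has expectation $-\sum_a\pi_a^2d_a$, so it is observationally strictly proper relative to $\mathcal M_{\rm fi}$. Statistics of this type are familiar from kernel tests for conditional models (Jitkrittum et al., 2020; Widmann et al., 2021).

Two observations thus suffice for strictness. To compare rules, we ask how much an inaccurate forecaster is guaranteed to lose.

**Definition 2.** The *margin* of $S$ at accuracy $\varepsilon>0$ is

$$\gamma(S,\varepsilon):=\inf\big\{\bar S_{\rm pc}(P,M)-\bar S_{\rm pc}(F,M)\big\},$$

where the infimum is over all $M\in\mathcal M_{\rm fi}$, with correct forecast $P$, and all $F$ with $D_{\rm pc}(F,M)\ge\varepsilon$.

A forecaster whose private gain from misreporting is less than $\gamma(S,\varepsilon)$ prefers the truth to every forecast with divergence at least $\varepsilon$. Define

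$$\Lambda(n,K,\varepsilon):=\min\Big\{1,\ \frac{n(n-1)\,\varepsilon^2}{K\sqrt{\min(n,K)}}\Big\}.$$

**Theorem 2.** *There are universal constants $c,C>0$ such that the following hold for all $n\ge1$ and $K\ge2$.*

*i) The rule $S^*_n$ of Section 3.1 takes values in $[0,1]$, and for all $F,\pi,P$,*

$$\bar S^*_n(F;\pi,P)\le\frac12-c\,\Lambda\Big(n,K,\sum_a\pi_ad_a\Big), \tag{3}$$

*with equality if $\sum_a\pi_ad_a=0$. Hence $S_n^*$ is proper relative to $\mathcal M_{\rm fi}$, and $\gamma(S_n^*,\varepsilon)\ge c\,\Lambda(n,K,\varepsilon)$ for every $\varepsilon>0$.*

*ii) Let $0<\varepsilon\le\kappa/8$. Every rule $S$ of size $n$ with values in $[0,1]$ that is proper relative to $\mathcal M_+$ satisfies*

$$\gamma(S,\varepsilon)\le C\,\Lambda(n,K,\varepsilon/\kappa).$$

*If $K\ge3$, this holds whether or not $S$ is proper.*

Since $\Lambda(n,K,\varepsilon/\kappa)\le\kappa^{-2}\Lambda(n,K,\varepsilon)$, the two bounds match, and neither depends on the dimension of $\mathcal Y$. The factor $n-1$ expresses the impossibility for a single observation. Solving for $n$ gives the following.

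**Corollary 1.** *Consider the Brier divergence on all binary distributions, and let $0<\varepsilon\le1/32$ and $0<\gamma\le c$. The least size of a proper rule with values in $[0,1]$ and margin at least $\gamma$ is, up to universal constants,*

$$\max\Big\{2,\ \min\big\{(\gamma K/\varepsilon^2)^{2/3},\ \gamma^{1/2}K^{3/4}/\varepsilon\big\}\Big\}.$$

Inequality (3) does not use forecast-invariance. For $n\ge2$, the rule $S_n^*$ is therefore observationally strictly proper on the class of *all* models that have an observationally correct forecast.

With $n\geq2$ it also removes the need for the known utility gap in Theorem 4 of Boeken et al. (2025). Consider a forecast-invariant model in which the action maximises the forecasted expectation of a bounded utility $U$. The correct forecast maximises the expectation of each term of $U(A_1,Y_1)+S_n^*$. Every optimal forecast under this rule is thus observationally correct and induces an optimal action.

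**Example 3.** Take the Brier estimator in Lemma 1 of Boeken et al. (2025), and drop the terms of actions seen only once, for which it is undefined. Its expectation is $\sum_a\pi_a\big(1-(1-\pi_a)^{n-1}\big)d_a$, so its negative is proper. Its range has length at least one. Giving $K-1$ actions probability $\varepsilon/(K-1)$ and error $d_a=1$, and the last action no error, shows that its margin is at most $2(n-1)\varepsilon^2/K$. Whenever $\Lambda<1$, this falls short of the optimum by a factor of order at least $n/\sqrt{\min(n,K)}\ge\sqrt n$.

### 3.1 Constructing an optimal scoring rule

Rescaling and truncating an estimate of the divergence would strengthen the incentive, but it would not preserve the equality in (1). We therefore first convert the data into coin tosses. Under a correct forecast the coins have a known law, and any error can only make heads more likely. This remains true of every increasing function of the coins, so truncation becomes harmless. We then centre the score given the actions, as in the classical construction of similar tests (Lehmann and Romano, 2005, Chapter 4).

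For vectors $v_1,\dots,v_b$ of norm at most one, define

$$\Phi_b(v_1,\dots,v_b):=\sum_{\mathfrak m}\Big(-\frac1{4b}\Big)^{|\mathfrak m|}\prod_{\{k,l\}\in\mathfrak m}\langle v_k,v_l\rangle ,$$

where $\mathfrak m$ ranges over all sets of disjoint pairs in $\{1,\dots,b\}$, including the empty set. This is a matching polynomial (Heilmann and Lieb, 1972). We bound it through a complex product of the kind used by McLeish (1974).

**Lemma 2.** *We have $|\Phi_b|\le5/4$. If $V_1,\dots,V_b$ are independent, have norm at most one and have common mean $v$, then*

$$\mathbb E\,\Phi_b(V_1,\dots,V_b)\le\exp\big(-(b-1)\|v\|^2/8\big),$$

*with equality if $v=0$.*

For $j\ge0$, let $\alpha_j:=\mathbb P\big(\mathrm{Bin}(2^j,1/10)\ge2^j/4\big)$, and put $\nu:=\sum_{j\ge0}16^j\alpha_j$. Hoeffding's inequality gives $\alpha_j\le\exp(-0.045\cdot2^j)$, so $\nu$ is finite. Also $\nu\ge16\alpha_1>1$.

Let $n_a$ be the number of observations with action $a$. Call $a$ *repeated* if $n_a\ge2$, and let $R$ be the number of repeated actions. If $R=0$, set $S_n^*:=1/2$. Otherwise proceed as follows.

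1. **Blocks.** For each repeated $a$, put $b_{a,0}:=\max\{2,\lfloor n_a/2\rfloor\}$ and $b_{a,j}:=\lfloor n_a/(2\cdot4^j)\rfloor$ for $j\ge1$. For each *level* $j$ with $b_{a,j}\ge2$, form $2^j$ blocks of $b_{a,j}$ observations with action $a$. Fill the blocks in order of arrival, using no observation twice. This is possible because levels $j\geq1$ exist only if $n_a\ge16$, and then level $j\ge0$ uses at most $n_a2^{-j-1}$ observations.

2. **Coins.** For each block, independently toss a coin with heads probability $\frac12-\frac25\Phi_b\in[0,1]$, where $\Phi_b$ is evaluated at the $b$ residuals of the block.

3. **Alarms.** Let $I_{a,j}=1$ if at least a quarter of the coins of action $a$ and level $j$ show heads, and $I_{a,j}=0$ otherwise. With $\sigma:=\sqrt{\nu R}$, put
$$T:=\frac1\sigma\sum_{a,j}4^j\,(I_{a,j}-\alpha_j).$$
Define $T^0$ in the same way, with independent $\mathrm{Bernoulli}(\alpha_j)$ variables in place of the $I_{a,j}$.

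4. **Score.** With $\Psi(x):=\max\{-4,\min\{x,4\}\}$, set
$$S_n^*:=\frac12-\frac1{16}\Big(\mathbb E[\Psi(T)\mid\text{data}]-\mathbb E[\Psi(T^0)\mid A_1,\dots,A_n]\Big).$$

The coins are averaged out, so $S_n^*$ is deterministic, and it lies in $[0,1]$. It uses neither $\varepsilon$ nor the mechanism $\pi^F$. Level $j$ responds once $n_ad_a$ is of order $4^j$, and its false alarms are rare enough to permit the weight $4^j$. The rule is thereby sensitive both to many small errors and to a single large one.

### 3.2 Limits of arbitrary scoring rules

Suppose that the forecast for a rare action is $\bar Q$, while the truth is $Q_0$ or $Q_1$ at random. The error is invisible unless the action is observed twice. This accounts for the factor $n(n-1)\varepsilon^2/K$. The few informative repetitions can moreover be hidden among about $\min(n,K)$ correctly forecast actions, whose noise accounts for the square root.

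To state this precisely, let $P^\circ$ be the conditional distribution with all entries $\bar Q$. For $B\subseteq\mathcal A$, let $\mathcal F_B$ be the finite set of $P$ with $P_a\in\{Q_0,Q_1,\bar Q\}$ on $B$ and $P_a=\bar Q$ elsewhere.

**Lemma 3.** *Let $a_0\in\mathcal A$, let $B\subseteq\mathcal A\setminus\{a_0\}$ have $m\ge1$ elements, and let $0<t\le1/8$. For every measurable $f:(\mathcal A\times\mathcal Y)^n\to[0,1]$ there are $P\in\mathcal F_B$ and $\pi$ supported in $B\cup\{a_0\}$ such that $\pi\{a:P_a\ne\bar Q\}>t$ and*

$$\mathbb E_{\pi,P^\circ}f-\mathbb E_{\pi,P}f\le\eta:=\frac{2560\,n(n-1)\,t^2}{m\sqrt{\min(n,m)}}.$$

For proper rules, Theorem 2 ii) follows from Lemmas 1 and 3. An improper rule may pay different amounts for different correct forecasts. We handle this by starting from a best-paid forecast and hiding errors in a second, disjoint set of actions.

## 4 Unbiased estimation of the performative divergence

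Corollary 1 of Boeken et al. (2025) states that any unbiased estimator of $D_{\rm pc}$ from $n$ observations is proper. Their estimators require every action to appear twice, which fails with positive probability. The next theorem shows that no definition on the remaining event makes them unbiased.

**Theorem 3.** *Let $S'$ be any strictly proper classical scoring rule with finite expected scores $\bar S'(Q,Q')$ on $\mathcal P$, and define $D_{\rm pc}$ from its divergence $D(Q,Q'):=\bar S'(Q',Q')-\bar S'(Q,Q')$. No rule of any fixed size has expectation $D_{\rm pc}(F,M)$ for all $F$ and all $M\in\mathcal M_+$. The same holds for the expected inverse probability weighted score $\sum_a\bar S'(F_a,P_a)$.*

For kernel scores, the principal can restore unbiasedness by waiting until the first action recurs. This is a form of inverse sampling (Haldane, 1945).

**Theorem 4.** *Suppose that independent observations arrive sequentially after the forecast is made.*

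*i) Let $\tau:=\min\{i\ge2:A_i=A_1\}$. For the kernel divergences of Section 3, every model $M$ and every $F$, we have $\mathbb E\langle V_1,V_\tau\rangle=D_{\rm pc}(F,M)$ and $\mathbb E\tau\le K+1$.*

*ii) Consider the Brier divergence on all binary distributions and the forecast with $F_a(1)=1/2$ for all $a$. Let $\tau\ge1$ be any almost surely finite, possibly randomised, stopping time. Suppose that an estimator $\hat D$ determined at time $\tau$ takes values in an interval of length $\ell$ and is unbiased for $D_{\rm pc}(F,M)$ on $\mathcal M_+$. Then*

$$\sup_{M\in\mathcal M_+}\mathbb E\tau\ge1+\frac K{2\ell}.$$

At the forecast in ii), the estimator in i) takes the values $\pm1/4$. So $\ell=1/2$, and $K+1$ cannot be improved. The bound is attained for every $\ell\ge1/2$: continue after the first observation with probability $1/(2\ell)$ and multiply the estimate by $2\ell$, and otherwise output zero.

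## 5 Discussion

We have determined how strongly a principal can reward correct conditional forecasts without knowing how the forecast affects the actions. The optimal incentive is zero for one observation. It grows as $n^{3/2}$ up to $n=K$ and as $n^2$ afterwards, until it reaches the order of the budget.

The margin tends to zero as $K$ grows, but strictness survives for continuous actions, an extension raised by Boeken et al. (2025). Let $(C_j)_{j\ge1}$ be a countable algebra generating the $\sigma$-algebra of $\mathcal A$. Replace the indicator in Example 2 by $\sum_j2^{-j}\mathbb 1\{A_1,A_2\in C_j\}$. The expected score becomes

$$-\sum_j2^{-j}\Big\|\int_{C_j}\big(\mu(P_a)-\mu(F_a)\big)\,\pi(\mathrm da)\Big\|^2 .$$

By the monotone class theorem, this vanishes exactly when $F_a=P_a$ for $\pi$-almost all $a$.

Our results have limitations. Like Boeken et al. (2025), we assume that the forecaster knows the model and that the observations are independent given the forecast. Theorem 2 concerns bounded kernel divergences, its constants are far from optimised, and we do not study the cost of computing $S_n^*$. For $K=2$, its upper bound is proved only for proper rules.

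## A Proofs

We use the following standard facts. For the first two, see Boucheron et al. (2013).

- *Hoeffding's inequality.* The mean of $k$ independent variables in $[0,1]$ exceeds its expectation by at least $x$ with probability at most $e^{-2kx^2}$, and likewise in the other direction.
- *The Efron–Stein inequality.* If $X$ is a square-integrable function of independent variables and $X^{(i)}$ is a function of all but the $i$-th, then $\operatorname{Var}X\le\sum_i\mathbb E(X-X^{(i)})^2$.
- The quantity $1+\chi^2$ is multiplicative over product measures, and total variation distance is at most $\frac12\sqrt{\chi^2}$.

Note also that $\bar S(F;\pi,P)$ is a polynomial in $\pi$, and a polynomial along every line segment in $P$.

### A.1 Section 2

**Proof of Lemma 1.** Condition (1) clearly implies properness relative to $\mathcal M_{\rm fi}$.

Conversely, fix $P$ and distributions $\pi,\pi'$ with full support. Consider the model with target $P$ that answers the forecast $P$ with $\pi$ and all other forecasts with $\pi'$. Only $P$ is observationally correct, so $\bar S(F;\pi',P)\le\bar S(P;\pi,P)$ for $F\ne P$. By continuity this holds for all $\pi,\pi'$. Writing

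$$g(P):=\min_\pi\bar S(P;\pi,P), \tag{4}$$

we obtain $\bar S(F;\pi',P)\le g(P)$ for all $F\neq P$ and all $\pi'$.

If $F\ne P$ but $F_a=P_a$ for some $a$, then

$$g(F)\le\bar S(F;\delta_a,F)=\bar S(F;\delta_a,P)\le g(P),$$

and by symmetry $g(F)=g(P)$. Since $K\ge2$, for any two forecasts there is a third that shares a coordinate with each. Hence $g$ equals a constant $s_0$, and $\bar S(F;\pi',P)\le s_0$ for $F\ne P$. Letting $P$ tend to $F$ along a segment gives $\bar S(F;\pi',F)\le s_0$. The reverse inequality holds because $g(F)=s_0$. ∎

**Proof of Theorem 1.** For $n=1$, conditions (1) and (2) are equivalent. This proves sufficiency for both classes and necessity for $\mathcal M_+$.

Let $S$ be observationally proper relative to $\mathcal M_{\rm det}$. Write $s(F,a,Q)$ for the integral in (2), and put

$$h_a(Q):=\sup\{s(F,a,Q):F_a\ne Q\}.$$

Fix $P$ and actions $a,b$. Consider the mechanism that answers $P$ with $b$, every $F$ with $F_a\ne P_a$ with $a$, and every other forecast with the first action at which it differs from $P$. In the resulting model with target $P$, only $P$ is observationally correct. Therefore

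$$h_a(P_a)\le s(P,b,P_b)\qquad\text{for all }P,a,b. \tag{5}$$

In particular, each $h_a$ is finite everywhere.

Now let $a\neq b$ and $Q\ne Q'$. Apply (5) with $P_b=(Q+Q')/2$ and $P_a$ arbitrary. Since $s$ is affine in its last argument and $P_b$ differs from both $Q$ and $Q'$,

$$\sup h_a\le\tfrac12\big(h_b(Q)+h_b(Q')\big)\le\sup h_b .$$

By symmetry, all these suprema equal one finite number $s_0$. Both inequalities are then equalities, so $h_b\equiv s_0$ for every $b$. Thus $s(F,a,Q)\le s_0$ for $Q\ne F_a$, and also for $Q=F_a$ by continuity along a segment. Inequality (5) gives $s(F,a,F_a)\ge s_0$, which proves (2).

Finally, suppose (2) holds and let $F_a=\bar Q$ for all $a$. The numbers $s(F,a,Q_0)$ and $s(F,a,Q_1)$ are at most $s_0$ and have average $s_0$, so both equal $s_0$. If $P_a=Q_0$ for all $a$, then $F$ is a maximiser that is wrong for every action. ∎

### A.2 Section 3

**Proof of Lemma 2.** Let $\xi$ be a centred Gaussian vector with $\mathbb E\xi_k\xi_l=\langle v_k,v_l\rangle$. By Wick's formula, the expectation of a product of its coordinates is the sum, over all pairings of the factors, of the products of covariances. Expanding the product below therefore gives

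$$\Phi_b(v_1,\dots,v_b)=\mathbb E\prod_{k=1}^b\Big(1+\frac{\mathrm i\,\xi_k}{2\sqrt b}\Big).$$

Using $|1+\mathrm ix|\le e^{x^2/2}$, convexity of the exponential, and $\operatorname{Var}\xi_k\le1$, we get

$$|\Phi_b|\le\mathbb E\exp\Big(\frac1b\sum_k\frac{\xi_k^2}8\Big)\le\frac1b\sum_k\mathbb E\,e^{\xi_k^2/8}\le\frac2{\sqrt3}<\frac54 .$$

The function $\Phi_b$ is affine in each argument, so $\mathbb E\,\Phi_b(V_1,\dots,V_b)=\Phi_b(v,\dots,v)$. Put $u:=\|v\|^2/(4b)$. Let $z_k$ be the sum of $(-u)^{|\mathfrak m|}$ over all sets $\mathfrak m$ of disjoint pairs in $\{1,\dots,k\}$, so that $\Phi_b(v,\dots,v)=z_b$. Distinguishing whether the last point is paired gives

$$z_0=z_1=1,\qquad z_{k+1}=z_k-ku\,z_{k-1}.$$

Let $1\le k<b$, so that $ku\le1/4$. If $z_k/z_{k-1}\in[1/2,1]$, the recursion gives $z_{k+1}/z_k\in[1/2,1-ku]$. By induction,

$$z_b\le\prod_{k=1}^{b-1}(1-ku)\le e^{-ub(b-1)/2}=e^{-(b-1)\|v\|^2/8}.$$

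If $v=0$, then $z_b=1$. ∎

**Proof of Theorem 2 i).** For $n=1$ the rule equals $1/2$ and $\Lambda=0$, so let $n\ge2$. Fix $F,\pi,P$ and write $d:=\sum_a\pi_ad_a$. Below, $c_1,c_2>0$ are universal constants. In Steps 1–3 we condition on $A_1,\dots,A_n$ and assume $R\ge1$.

*Step 1: properness.* The blocks are disjoint and determined by the actions, so the coins are independent. By Lemma 2, a coin from a block of size $b$ with action $a$ shows heads with probability at least

$$\tfrac12-\tfrac25\,e^{-(b-1)d_a/8}\ \ge\ \tfrac1{10}, \tag{6}$$

and with probability exactly $1/10$ if $d_a=0$. Hence the $I_{a,j}$ are independent with means $\beta_{a,j}\ge\alpha_j$, and $\beta_{a,j}=\alpha_j$ if $d_a=0$.

Take independent uniform variables $U_{a,j}$ on $[0,1]$. Realise $T$ with the indicators $\mathbb 1\{U_{a,j}\le\beta_{a,j}\}$, and $T^0$ with the indicators $\mathbb 1\{U_{a,j}\le\alpha_j\}$. Then $T\ge T^0$, and the conditional expected score is $1/2-G/16$, where

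$$G:=\mathbb E[\Psi(T)-\Psi(T^0)]\ge0.$$

If $d=0$, then almost surely every observed action has $d_a=0$, so $G=0$. This proves the equality case of (3). From now on, let $d>0$.

*Step 2: one useful level for each action.* For a repeated action put $x_a:=n_ad_a$. We claim that some level $j=j(a)$ satisfies

$$\min\{1,4^j/\sigma\}\,(\beta_{a,j}-\alpha_j)\ge c_1\min\{1,x_a/\sqrt R\}. \tag{7}$$

If $x_a<2^{15}$, take $j=0$. We have $b_{a,0}-1\ge n_a/5$ for all $n_a\ge2$. Level $0$ has a single coin, so (6) gives

$$\beta_{a,0}-\alpha_0\ge\tfrac25\big(1-e^{-x_a/40}\big).$$

On this bounded range, the right side is at least a constant times $x_a$. Since $\sigma=\sqrt{\nu R}\ge1$, (7) follows.

If $x_a\ge2^{15}$, choose $j\ge5$ with $32\cdot4^j\le x_a<128\cdot4^j$. This level exists because $n_a\ge x_a$. Moreover,

$$(b_{a,j}-1)d_a\ge \frac{x_a}{2\cdot4^j}-2\ge14,$$

so by (6) each of its coins shows heads with probability at least $2/5$. Hoeffding's inequality bounds both $\alpha_j$ and $1-\beta_{a,j}$ by $e^{-0.045\cdot32}<1/4$. Thus $\beta_{a,j}-\alpha_j\ge1/2$. Together with $4^j>x_a/128$, this gives (7).

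*Step 3: truncation preserves the signal.* For repeated actions $a$, define

$$E_a:=\{\alpha_{j(a)}<U_{a,j(a)}\le\beta_{a,j(a)}\},\qquad w_a:=\min\{1,4^{j(a)}/\sigma\}.$$

Put $W:=\sum_aw_a\mathbb 1_{E_a}$ and $\bar w:=\mathbb EW$. Since $T\ge T^0+W$,

$$\Psi(T)-\Psi(T^0)\ge\mathbb 1\{|T^0|\le3\}\min\{1,W\}\ge\sum_aw_a\frac{\mathbb 1_{E_a}\mathbb 1\{|T^0|\le3\}}{1+W}. \tag{8}$$

Let $T^0_{-a}$ and $W_{-a}$ be the sums $T^0$ and $W$ without the term that depends on $U_{a,j(a)}$. The variable $T^0_{-a}$ is centred, with variance at most $\nu R/\sigma^2=1$. By the inequalities of Chebyshev and Markov, the event

$$H_a:=\{|T^0_{-a}|\le2,\ W_{-a}\le4\bar w\}$$

has probability at least $1/2$. It is independent of $E_a$.

On $E_a$, the omitted term of $T^0$ equals $-4^{j(a)}\alpha_{j(a)}/\sigma$. Its absolute value is at most one, because $4^j\alpha_j\le(16^j\alpha_j)^{1/2}\le\sqrt\nu$. On $E_a\cap H_a$ we therefore have $|T^0|\le3$ and $1+W\le2+4\bar w$. Taking expectations in (8),

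$$G\ge\frac{\bar w}{4+8\bar w}\ge\frac1{12}\min\{1,\bar w\}.$$

Let $X:=\sum_a(n_a-1)_+\,d_a$ and $N:=\min(n,K)$. Then $R\le N$, and $X$ is at most the sum of $x_a$ over the repeated actions. Summing (7) gives $\bar w\ge c_1\min\{1,X/\sqrt N\}$, and so

$$\tfrac12-\mathbb E[S_n^*\mid A_1,\dots,A_n]\ge c_2\min\{1,X/\sqrt N\}. \tag{9}$$

This also holds if $R=0$, when both sides vanish.

*Step 4: averaging over the actions.* Deleting observation $i$ lowers $X$ by $d_{A_i}\mathbb 1\{n_{A_i}\ge2\}$. The Efron–Stein inequality gives

$$\operatorname{Var}X\le\mathbb E\sum_an_a\mathbb 1\{n_a\ge2\}\,d_a^2\le2\,\mathbb EX.$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\min\Big\{1,\frac X{\sqrt N}\Big\}\ge\mathbb E\frac X{\sqrt N+X}\ge\frac{(\mathbb EX)^2}{\mathbb E[X(\sqrt N+X)]}\ge\frac{\mathbb EX}{\sqrt N+2+\mathbb EX}\ge\frac14\min\Big\{1,\frac{\mathbb EX}{\sqrt N}\Big\}. \tag{10}$$

Next, we have $(n_a-1)_+\ge\frac12n_a\mathbb 1\{n_a\ge2\}$ and $(1-\pi_a)^{n-1}\le1/(1+(n-1)\pi_a)$. Hence

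$$\mathbb EX\ge\frac12\sum_ad_a\,n\pi_a\big(1-(1-\pi_a)^{n-1}\big)\ge\frac14\sum_ad_a\frac{(n\pi_a)^2}{1+n\pi_a}\ge\frac{(nd)^2}{4(K+nd)}.$$

The last step is Cauchy–Schwarz, together with $\sum_ad_a(1+n\pi_a)\le K+nd$.

If $nd\le K$, then $\mathbb EX\ge n^2d^2/(8K)$. Otherwise $\mathbb EX\ge nd/8\ge\sqrt N/8$. In both cases $\min\{1,\mathbb EX/\sqrt N\}\ge\Lambda(n,K,d)/8$. Combining this with (9) and (10) proves (3). ∎

**Proof of Lemma 3.** For $L\subseteq B$ and $\omega\in\{0,1\}^B$, let $P^{L,\omega}_a:=Q_{\omega_a}$ for $a\in L$, and $P^{L,\omega}_a:=\bar Q$ otherwise. With $\omega$ uniformly distributed, put

$$\Delta(\pi,L):=\mathbb E_{\pi,P^\circ}f-\mathbb E_\omega\mathbb E_{\pi,P^{L,\omega}}f .$$

It suffices to find $L$, and $\pi$ supported in $B\cup\{a_0\}$, with $\pi(L)>t$ and $\Delta(\pi,L)\le\eta$.

*Step 1: errors are visible only in repetitions.* Given a sequence of actions in which no element of $L$ is repeated, the outcomes are independent with law $\bar Q$ in both terms of $\Delta$. A union bound gives

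$$|\Delta(\pi,L)|\le\binom n2\sum_{a\in L}\pi_a^2. \tag{11}$$

Take $L=B$, with mass $2t/m$ on each element of $B$ and the rest on $a_0$. Then $\Delta\le\min\{1,\,2n(n-1)t^2/m\}$. Writing $r:=\min(n,m)$, this proves the lemma if $r\le8$ or $\eta\ge1$.

*Step 2: adding correctly forecast actions.* Assume $r>8$ and $\eta<1$. Put

$$\rho:=\frac r{4m},\qquad\lambda:=\frac{8nt}m,\qquad\theta:=\frac{m\lambda^2}{\sqrt r}.$$

Since $n^2\le2n(n-1)$, we have $\theta\le\eta/20<1/20$. Also $\lambda^2\le\theta<1$.

Form a random set $L$ by deleting each element of $B$ independently with probability $\rho$. Give weight $2n$ to $a_0$, weight $1$ to each deleted action, and weight $\lambda$ to each action in $L$. Let $Z_L$ be the total weight and $\pi^L$ the normalised weights.

Call $L$ *good* if at most $r/2$ actions were deleted. The number deleted has mean $r/4$ and variance at most $r/4$. By Chebyshev's inequality, $L$ fails to be good with probability at most $4/r\le1/2$.

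For good $L$ we have $Z_L\le2n+n/2+n$, and $L$ has weight at least $m\lambda/2=4nt$. Thus $\pi^L(L)>t$. For every $L$, (11) and $Z_L\ge2n$ give

$$|\Delta(\pi^L,L)|\le m\lambda^2/8=\theta\sqrt r/8. \tag{12}$$

*Step 3: comparing two experiments.* In both experiments, draw $L$ and $\omega$, then $J\sim\mathrm{Poisson}(Z_L)$, and then $J$ independent actions from $\pi^L$. Attach a bit to each observation, and draw its outcome from $Q_0$ or $Q_1$ according to that bit. In experiment 0, all bits are independent and fair. In experiment 1, the bit is $\omega_a$ if the action $a$ lies in $L$, and is independent and fair otherwise.

Record for each action its string of bits. Given $L$, the lengths of these strings are independent Poisson variables whose means are the weights. The deletions and the $\omega_a$ are independent across actions, so in each experiment the strings are independent unconditionally as well. Given the strings, the data arise in the same way in both experiments: interleave the strings uniformly at random and draw the outcomes. It therefore suffices to compare the laws of the strings.

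The string of $a_0$ has the same law in both experiments. Let $p_0,p_1$ be the two laws of the string of an action in $B$. They agree on strings of length at most one. For a string $z$ of length $k\ge2$,

$$p_0(z)\ge\frac{\rho\, e^{-1}}{k!\,2^k},\qquad p_1(z)-p_0(z)=(1-\rho)\frac{e^{-\lambda}\lambda^k}{k!\,2^k}\Big(2^{k-1}\mathbb 1\{z\text{ is constant}\}-1\Big).$$

The square of the last bracket has average $2^{k-1}-1$ over the strings of length $k$. Since $\lambda\le1$,

$$\chi^2(p_1\|p_0)\le\frac e\rho\sum_{k\ge2}\frac{\lambda^{2k}(2^{k-1}-1)}{k!}\le\frac{e(e-1)^2}{2}\cdot\frac{\lambda^4}{\rho}\le\frac{5\lambda^4}\rho .$$

As $5m\lambda^4/\rho=20\theta^2<1$, the total variation distance between the data of the two experiments is at most $\frac12(e^{20\theta^2}-1)^{1/2}\le4\theta$.

*Step 4: returning to $n$ observations.* Consider the statistic that applies $f$ to the first $n$ observations if $J\ge n$, and is zero otherwise. With $q_L:=\mathbb P(J\ge n\mid L)$, Step 3 gives

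$$\mathbb E\big[q_L\,\Delta(\pi^L,L)\big]\le4\theta .$$

By (12), the sets $L$ that are not good contribute at most $(4/r)\,\theta\sqrt r/8\le\theta$ in absolute value. Hence

$$\mathbb E\big[q_L\,\Delta(\pi^L,L)\,\mathbb 1\{L\text{ good}\}\big]\le5\theta.$$

Chebyshev's inequality gives $q_L\ge\mathbb P(\mathrm{Poisson}(2n)\ge n)\ge1-2/n\ge1/2$. So $\mathbb E[q_L\mathbb 1\{L\text{ good}\}]\ge1/4$, and some good $L$ satisfies $\Delta(\pi^L,L)\le20\theta\le\eta$. ∎

**Proof of Theorem 2 ii).** Put $t:=\varepsilon/\kappa$ and fix an action $a_0$. In each case we show that $\gamma(S,\varepsilon)\le\eta$, with $\eta$ as in Lemma 3 for some $m\ge K/4$. Differences of expected scores are also at most one, so the theorem follows.

*Proper rules.* Apply Lemma 3 with $B=\mathcal A\setminus\{a_0\}$ and $f=S(P^\circ,\cdot)$ to obtain $\pi$ and $P$. Let $M$ have target $P$ and constant mechanism $\pi$. Then $D_{\rm pc}(P^\circ,M)>\kappa t=\varepsilon$. By Lemma 1,

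$$\bar S_{\rm pc}(P,M)-\bar S_{\rm pc}(P^\circ,M)=\bar S(P^\circ;\pi,P^\circ)-\bar S(P^\circ;\pi,P)\le\eta .$$

*Arbitrary rules, for $K\ge3$.* Choose disjoint sets $B_1,B_2\subseteq\mathcal A\setminus\{a_0\}$ of size $m=\lfloor(K-1)/2\rfloor\ge K/4$. Define $g$ by (4), and let $F$ maximise $g$ over the finite set $\mathcal F_{B_1}\cup\mathcal F_{B_2}$. By symmetry we may assume $F\in\mathcal F_{B_1}$.

Apply Lemma 3 with $B=B_2$ and $f=S(F,\cdot)$ to obtain $\pi$ and $P\in\mathcal F_{B_2}$. The forecast $F$ agrees with $P^\circ$ on the support of $\pi$. Hence $\sum_a\pi_aD(F_a,P_a)>\varepsilon$, so $F\neq P$, and

$$g(P)\le g(F)\le\bar S(F;\pi,F)=\bar S(F;\pi,P^\circ)\le\bar S(F;\pi,P)+\eta .$$

Let $M$ have target $P$. Let it answer the forecast $P$ with a minimiser in (4), and all other forecasts with $\pi$. Then $D_{\rm pc}(F,M)>\varepsilon$ and

$$\bar S_{\rm pc}(P,M)-\bar S_{\rm pc}(F,M)=g(P)-\bar S(F;\pi,P)\le\eta.\qquad∎$$

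**Proof of Corollary 1.** By Theorem 2 ii), a positive margin requires $n\ge2$. For such $n$, the quantity $\Lambda(n,K,\varepsilon)$ is within a factor of two of

$$\min\big\{1,\ \max\{n^{3/2}\varepsilon^2/K,\ n^2\varepsilon^2/K^{3/2}\}\big\}.$$

Apply both parts of Theorem 2 with $\kappa=1/4$ and solve for $n$. ∎

### A.3 Section 4

**Proof of Theorem 3.** Suppose that $S$ is an unbiased estimator of size $n$ for either quantity. Both sides of the unbiasedness identity are continuous in $\pi$, so the identity extends to all $\pi$. Fix actions $a\ne b$.

For the divergence, take $F=P^\circ$ and $\pi=(1-t)\delta_b+t\delta_a$. Let $P_a=Q$, and let all other entries of $P$ equal $\bar Q$. Conditioning on the set $I$ of observations with action $a$ gives

$$\sum_{I\subseteq\{1,\dots,n\}}t^{|I|}(1-t)^{n-|I|}\,e_I(Q)=t\,D(\bar Q,Q),$$

where $e_I(Q)$ is the conditional expectation of $S$. Here $e_\emptyset$ is constant in $Q$, and each $e_{\{i\}}$ is affine in $Q$. Comparing the coefficients of $t$ shows that $D(\bar Q,\cdot)$ is affine. But this function is positive at $Q_0$ and $Q_1$ and zero at their midpoint, a contradiction.

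For the weighted score, take $\pi=\delta_b$. The expectation of $S$ then does not depend on $P_a$. Hence $\bar S'(Q,\cdot)$ is constant for every $Q$. Strict properness now gives the contradiction

$$\bar S'(Q_0,Q_0)>\bar S'(Q_1,Q_0)=\bar S'(Q_1,Q_1)>\bar S'(Q_0,Q_1)=\bar S'(Q_0,Q_0).\qquad∎$$

**Proof of Theorem 4.** *i)* Write $\pi=\pi^F$ and $P=P^F$. Given $A_1=a$, the outcomes $Y_1$ and $Y_\tau$ are independent with law $P_a$, and $\tau-1$ is geometric with mean $1/\pi_a$. Therefore $\mathbb E\langle V_1,V_\tau\rangle=\sum_a\pi_ad_a$ and $\mathbb E\tau=1+|\{a:\pi_a>0\}|$.

*ii)* Fix a constant mechanism $\pi$ with full support, and number the actions $1,\dots,K$. Let $\mathbb P_0$ be the law of the data when all outcomes are fair. Let $\mathbb P_a$ be the equal mixture of the two laws in which action $a$ always yields $0$ or always yields $1$, the other actions remaining fair. Unbiasedness gives $\mathbb E_0\hat D=0$ and $\mathbb E_a\hat D=\pi_a/4$.

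Let $\zeta_a$ be the first time by which both $(a,0)$ and $(a,1)$ have been observed. Every finite data sequence that does not contain both pairs is at least as likely under $\mathbb P_a$ as under $\mathbb P_0$. If $\hat D$ takes values in $[u-\ell,u]$, it follows that

$$\mathbb E_a[u-\hat D]\ge\mathbb E_0\big[(u-\hat D)\mathbb 1\{\zeta_a>\tau\}\big]\ge\mathbb E_0[u-\hat D]-\ell\,\mathbb P_0(\zeta_a\le\tau).$$

Thus $\mathbb P_0(\zeta_a\le\tau)\ge\pi_a/(4\ell)$.

Let $O_{a,i}$ be the event that exactly one of the pairs $(a,0)$ and $(a,1)$ appears among the first $i$ observations. Observation $i+1$ is independent of the past, and on $O_{a,i}$ it supplies the missing pair with probability $\pi_a/2$. So

$$\mathbb P_0(\zeta_a\le\tau)=\frac{\pi_a}2\sum_{i\ge1}\mathbb P_0(\tau>i,\ O_{a,i}),\qquad\text{and hence}\qquad\sum_{i\ge1}\mathbb P_0(\tau>i,\ O_{a,i})\ge\frac1{2\ell}.$$

Sum this over $a$. Applying $k\le1+\binom k2$ to the number $k$ of actions for which $O_{a,i}$ occurs, we obtain

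$$\frac K{2\ell}\le\mathbb E_0\tau-1+\sum_{a<b}\sum_{i\ge1}\mathbb P_0(O_{a,i}\cap O_{b,i}). \tag{13}$$

On $O_{a,i}\cap O_{b,i}$, one of the first $i$ observations has action $b$, and one of the two pairs $(a,y)$ is absent from the other $i-1$. Therefore

$$\sum_{i\ge1}\mathbb P_0(O_{a,i}\cap O_{b,i})\le\sum_{i\ge1}2i\,\pi_b\,(1-\pi_a/2)^{i-1}=\frac{8\pi_b}{\pi_a^2}.$$

Take $\pi_a$ proportional to $x^{3^a}$ and let $x\downarrow0$. Then $\pi_b/\pi_a^2\to0$ for all $a<b$, so the double sum in (13) tends to zero. This proves $\sup_\pi\mathbb E_0\tau\ge1+K/(2\ell)$. ∎
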